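# Lattice Hardness of Error Correcting Codes and Lossy Compression Using Multilayer Perceptrons with Many Narrow Hidden Units

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tree-like perceptrons with non-monotonic hidden units are predicted to reach the Shannon bound for error correction and for lossy compression, but belief propagation performs poorly on them. We study such networks with $N$ binary weights, a Gaussian codebook, $K$ hidden units with $N^{1/3}\ln N\le K\le N^{1-\epsilon}$, and a threshold of order $1/K$. We first prove that, properly tuned, they reach the Shannon bound in both tasks. We then assume that learning with errors (LWE) is hard, which follows from the worst-case quantum hardness of lattice problems, and consider all efficient algorithms that receive the codebook as input. At any constant rate, on any binary channel with positive transition probabilities, no such decoder attains a non-vanishing overlap with the message. For the tuned networks with parity or threshold output, no such encoder approaches the rate distortion function. For example, one network is optimal for the unbiased source at every rate, yet efficient encoders have distortion at least $(1-\ln 2)/2-o(1)$ on it at every rate. The proofs express the transfer function through periodic functions whose periods are hidden from the algorithm.

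**Keywords:** error correcting code, lossy compression, parity machine, committee machine, belief propagation, learning with errors

## 1. Introduction

Shannon's theorems [1] give the best possible rates for transmission and for lossy compression. A code that attains these rates is useful only if it comes with a fast algorithm: a decoder in the first case and an encoder in the second.

Hosaka, Kabashima and Nishimori [2] proposed a lossy code based on a perceptron whose output tells whether its field lies in a window $[-k,k]$. Cousseau et al. extended the proposal to tree-like networks with $K$ such hidden units, for compression [3] and for error correction [4]. Replica calculations indicate that these codes reach the Shannon bound when $k$ is tuned. Mimura, Cousseau and Okada [5] then tested belief propagation (BP) on both tasks. It stayed far from the bound, generally became worse as $K$ grew, and did not decode the parity tree at all for $K>1$. They asked why a large $K$ is harmful, and suspected the mirror symmetry of the window. Their experiments leave open whether a better algorithm would make the codes practical.

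Most later evidence of hardness for perceptrons concerns restricted classes, such as stable or Lipschitz algorithms [6–8]. Reductions from lattice problems apply to all efficient algorithms. Those based on continuous LWE [9, 10] treat periodic neurons [11] and networks built to imitate them [12]. The closest result for a single window is due to Vafa and Vaikuntanathan [13], who proved that it is hard to place all fields of a binary perceptron in a narrow window. Their reduction needs polynomially fewer patterns than weights. In a code, the numbers of patterns and weights are proportional, and a constant fraction of the outputs may be wrong.

In this paper we prove lattice hardness at constant rate and constant noise or distortion, for both tasks. We use Gaussian inputs, $N^{1/3}\ln N\le K\le N^{1-\epsilon}$ hidden units, and $k$ of order $1/K$. In this regime we show the following.

* The tuned codes reach the Shannon bound (Theorems 1 and 2).
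* Under LWE, every efficient decoder fails completely at every constant rate, on any channel with positive transition probabilities (Theorem 3).
* Under LWE, every efficient encoder for a tuned parity or threshold network stays a constant away from the Shannon bound (Theorem 4).

The reductions use two known tools. One is the replacement of a random matrix by an indistinguishable matrix that loses information [16, 17]. The other is the lifting of uniform residues to Gaussian variables [10, 13]. These tools control only periodic functions of a field. The new step is to give every pattern its own random period, which the algorithm never sees. Averaging over this period turns a periodic comb into a single window, up to a remainder that carries little information.

Section 2 defines the networks. Section 3 describes the two schemes, their optimality, and the computational assumption. Section 4 develops the reduction, and Section 5 states its consequences. Section 6 discusses the scope of the results. The proofs of the theorems are in the appendices.

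## 2. Structure of multilayer perceptrons

Split $\boldsymbol s\in\{\pm1\}^N$ into $K$ blocks $\boldsymbol s_l$ of length $n=N/K$. The codebook consists of independent standard Gaussian vectors $\boldsymbol x_l^\mu\in\mathbb R^n$, for $l\le K$ and $\mu\le M$. (The experiments in [5] use $\pm1$ inputs.) Let

$$
w(h)=\mathbf 1\{|h|\le k\},
$$

so that the transfer function of [2–5] is $f_k=2w-1$. The fields, the firing variables, and the number of firing units are

$$
h_l^\mu(\boldsymbol s)=\frac{\boldsymbol s_l\cdot\boldsymbol x_l^\mu}{\sqrt n},\qquad
\tau_l^\mu(\boldsymbol s)=w\big(h_l^\mu(\boldsymbol s)\big),\qquad
T^\mu(\boldsymbol s)=\sum_{l=1}^K\tau_l^\mu(\boldsymbol s).
$$

The output is $g(T^\mu(\boldsymbol s))$, where $g:\{0,1,2,\dots\}\to\{\pm1\}$ is fixed and $g(0)=1$. There are two main examples.

**(I) Parity tree with non-monotonic hidden units (PTH).** Here $g(T)=(-1)^T$. The output is $(-1)^K\prod_l f_k(h_l^\mu)$, which is the PTH of [5] up to a global sign.

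**(II) Committee tree with a fixed output threshold.** Here $g(T)=-1$ exactly when $T\ge T_0$, for a fixed integer $T_0\ge1$.

Let $Z$ be standard normal and let $\eta=\mathbb E\,w(Z)$ be the firing probability. Except in Proposition 1, we take $N\to\infty$ with

$$
\frac NM\to R,\qquad K\eta\to c,\qquad N^{1/3}\ln N\le K\le N^{1-\epsilon},
\tag{1}
$$

for positive constants $R,c,\epsilon$. For fixed $\boldsymbol s$, the count $T^\mu(\boldsymbol s)$ converges to a Poisson variable $T$ of mean $c$. The output bias is

$$
b=\mathbb P\big(g(T)=-1\big).
$$

For the PTH, $b=(1-e^{-2c})/2$. When $K$ is even, the equation $(1-2\eta)^K=1-2b$ that tunes the PTH has a narrow-window root and a wide-window root. We are taking the narrow one.

Put $\gamma=\sqrt n\ln n$. We will use the following consequences of (1):

$$
Mk=\Theta(n),\qquad k\gamma\to0,\qquad K=o(M),\qquad M\le n^{O(1)}.
\tag{2}
$$

The second holds because $k=\Theta(1/K)$ and $\gamma\le N^{1/3}\sqrt{\ln N}$.

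## 3. Frameworks

### 3.1 Error correcting codes using multilayer perceptrons

A uniform message $\boldsymbol s^0$ is encoded as $(g(T^\mu(\boldsymbol s^0)))_{\mu\le M}$. A memoryless binary channel $W$ turns this codeword into $\boldsymbol y$. We call $W$ *noisy* if its four transition probabilities are positive. The decoder receives $\boldsymbol y$ and the codebook.

Each block is determined only up to sign. A header of $K=o(N)$ bits removes this ambiguity.

**Theorem 1.** *Assume (1), let $W$ be noisy, and let $I$ be the mutual information in bits across $W$ when its input equals $-1$ with probability $b$. If $R<I$, then an exhaustive decoder recovers every block of $\boldsymbol s^0$ up to sign, with probability tending to one.*

The PTH realizes every $b\in(0,1/2)$, and exchanging the two channel inputs gives $b\in(1/2,1)$. It therefore attains every rate below the capacity of $W$.

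### 3.2 Lossy compression using multilayer perceptrons

The source $\boldsymbol y$ is independent of the codebook and has independent symbols with $\mathbb P(y^\mu=-1)=p\in(0,1/2]$. The encoder receives $\boldsymbol y$ and the codebook and returns $\boldsymbol s$. Its distortion is

$$
d(\boldsymbol s)=\frac1M\,\#\{\mu:\ g(T^\mu(\boldsymbol s))\ne y^\mu\}.
$$

For $0<D<p$ the rate distortion function is $R(D)=H_2(p)-H_2(D)$, where $H_2$ is the binary entropy. We say that the network is *tuned to $D$* if

$$
b=\frac{p-D}{1-2D}.
$$

**Theorem 2.** *Assume (1). If the network is tuned to $D\in(0,p)$ and $R\ge R(D)$, then $\mathbb E\min_{\boldsymbol s}d(\boldsymbol s)\le D+o(1)$.*

### 3.3 Efficient algorithms

An *efficient* algorithm is a family of randomized circuits of polynomial size, with the codebook as part of the input. This includes BP with any inertia term and polynomially many iterations. Real numbers are handled to polynomially many bits. The resulting rounding errors change the probabilities below negligibly, and we suppress them.

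An LWE sample with dimension $\lambda$, modulus $q$ and noise $\beta$ is

$$
\big(\boldsymbol a,\ \boldsymbol t\cdot\boldsymbol a/q+e \bmod 1\big),\qquad \boldsymbol a\text{ uniform in }\mathbb Z_q^\lambda,\quad e\sim\mathcal N(0,\beta^2).
$$

All samples share one uniform secret $\boldsymbol t\in\mathbb Z_q^\lambda$.

**Assumption (LWE).** *For $q\le\lambda^{O(1)}$ and $\sqrt\lambda/q\le\beta\le1/3$, no efficient algorithm distinguishes polynomially many LWE samples from uniform elements of $\mathbb Z_q^\lambda\times\mathbb R/\mathbb Z$ with non-negligible advantage.*

This is the standard assumption with polynomial parameters. A distinguisher would give polynomial-size quantum circuits that approximate the lattice problems GapSVP and SIVP within polynomial factors, on every lattice of dimension $\lambda$ [14, 15].

## 4. Lattice-based reductions

In this section we consider one hidden unit and drop the index $l$. Its inputs form an $M\times n$ matrix $X$. We write $\|u\|$ for the distance from $u$ to the nearest integer.

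For a frequency $\omega\in[\gamma,2\gamma]$, define the comb

$$
\chi_\omega(h)=\mathbf 1\{\|\omega h\|\le k\omega\}=\sum_{j\in\mathbb Z}w(h-j/\omega).
$$

Its teeth are disjoint for large $N$, since $k\gamma\to0$. The central tooth is the window $w$. The other teeth move with $\omega$, so averaging spreads them into a nearly constant background.

**Lemma 1.** *Let $\omega$ be uniform on $[\gamma,2\gamma]$, and define $r$ by*

$$
\mathbb E_\omega\,\chi_\omega(h)=w(h)+3k\gamma+r(h).
\tag{3}
$$

*Then*

$$
\sup_h|r(h)|=O(k\gamma),\qquad \mathbb E\,r(Z)^2=O(k^2\gamma),\qquad \mathbb E\,r(Z)=-\eta+o(k).
\tag{4}
$$

*Proof.* Let $\psi(z)$ be the sum over $j\ne0$ of the densities of $j/\omega$ at $z$. With $a=\gamma|z|>0$, a change of variables gives

$$
\psi(z)=\frac{\gamma}{a^2}\sum_{j\in\mathbb Z\cap[a,2a]}j .
$$

The sum is empty for $a<1/2$ and equals $3a^2/2+O(a)$ otherwise. Hence

$$
\Big|\psi(z)-\frac{3\gamma}2\Big|=O\Big(\frac{\gamma}{1+\gamma|z|}\Big).
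$$

Since $\int w=2k$, the function $r$ is the convolution $w*(\psi-3\gamma/2)$. Young's inequality gives $\sup|r|=O(k\gamma)$ and $\int r^2=O(k^2\gamma)$. The normal density is bounded, so the first two claims follow.

By Poisson summation, for $\sigma\ge1$,

$$
\sigma Z\bmod 1\ \text{ has density }\ 1+O\big(e^{-2\pi^2\sigma^2}\big).
\tag{5}
$$

Thus $\mathbb E_Z\chi_\omega(Z)=2k\omega+o(k)$, uniformly in $\omega$. Averaging and using $\mathbb E\,2k\omega=3k\gamma$ proves the last claim. ∎

The left side of (3) is the normalized length of an explicit union of intervals, so $r$ is efficiently computable.

Next, draw $\omega_1,\dots,\omega_M$ independently and uniformly from $[\gamma,2\gamma]$. In the *Gaussian ensemble*, $X$ is standard Gaussian and independent of $\boldsymbol\omega$. We construct a second ensemble in which the combs see only a short label of the weights. Set

$$
\lambda=\lceil n^{1/4}\rceil,\qquad \beta=(Mn)^{-2},\qquad q=\lambda(Mn)^2 .
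$$

**Lemma 2.** *There is a law of $(\boldsymbol\omega,X)$, called the structured ensemble, with the following properties.*

*(a) Under LWE, every efficient test given $(\boldsymbol\omega,X)$ has acceptance probabilities in the two ensembles that differ by $o(1)$.*

*(b) The structured ensemble comes with a fixed set $\mathcal U$ of $2q^\lambda$ labels, a random map $u:\{\pm1\}^n\to\mathcal U$, and random phases $\phi_\mu:\mathcal U\to\mathbb R/\mathbb Z$. With probability $1-o(1)$,*

$$
\big\|\omega_\mu h^\mu(\boldsymbol s)-\phi_\mu(u(\boldsymbol s))\big\|\le2n\beta\qquad\text{for all }\mu\text{ and all }\boldsymbol s\in\{\pm1\}^n.
\tag{6}
$$

*For each fixed label, its $M$ phases are independent, uniform, and independent of $\boldsymbol\omega$.*

*Proof.* Independently draw uniform $\boldsymbol a_i,\boldsymbol t_\mu\in\mathbb Z_q^\lambda$, uniform $v_\mu\in\mathbb R/\mathbb Z$, and $e_{\mu i}\sim\mathcal N(0,\beta^2)$. Put

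$$
U_{\mu i}=\boldsymbol t_\mu\cdot\boldsymbol a_i/q+e_{\mu i}+v_\mu\mathbf 1\{i=1\}\pmod 1.
$$

Draw $z_{\mu i}$ from $\mathcal N(0,\omega_\mu^2/n)$ conditioned on $z_{\mu i}\equiv U_{\mu i}\pmod 1$. This is a one-dimensional discrete Gaussian and can be sampled efficiently. Set $X_{\mu i}=\sqrt n\,z_{\mu i}/\omega_\mu$.

Before the shift by $v_\mu$, each row of $U$ consists of $n$ LWE samples with its own secret. By (2), all parameters are polynomial in $\lambda$. Replacing the rows one at a time shows that $U$ is indistinguishable from a uniform matrix. Now suppose that $U$ is uniform. Since $\omega_\mu/\sqrt n\ge\ln n$, (5) shows that, given $\boldsymbol\omega$, the law of $X$ is within total variation $O(Mn\,e^{-2\pi^2\ln^2n})$ of the standard Gaussian law. This proves (a).

For (b), take $\mathcal U=\mathbb Z_q^\lambda\times\{\pm1\}$ and

$$
u(\boldsymbol s)=\Big(\sum_i s_i\boldsymbol a_i,\ s_1\Big),\qquad
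\phi_\mu(\boldsymbol a,\sigma)=\boldsymbol t_\mu\cdot\boldsymbol a/q+\sigma v_\mu .
$$

The shifts $v_\mu$ make the phases of each label independent and uniform. Moreover,

$$
\omega_\mu h^\mu(\boldsymbol s)=\sum_i s_iz_{\mu i}\equiv\phi_\mu(u(\boldsymbol s))+\sum_i s_ie_{\mu i}\pmod 1 .
$$

Except with probability $Me^{-n/2}$, every row of $e$ has Euclidean norm at most $2\beta\sqrt n$. The Cauchy–Schwarz inequality then gives (6). ∎

The code itself need not become worse in the structured ensemble. The reductions exploit a different fact: in the Gaussian ensemble, an algorithm that sees only $X$ knows nothing about $\boldsymbol\omega$, so its behavior can be averaged by (3).

## 5. Performance of efficient algorithms

### 5.1 Error correcting code case

**Theorem 3.** *Assume LWE and (1), with any $R>0$, and let $W$ be noisy. The output $\hat{\boldsymbol s}\in\{\pm1\}^N$ of every efficient decoder satisfies*

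$$
\max_{l\le K}\ \mathbb E\,\frac{|\hat{\boldsymbol s}_l\cdot\boldsymbol s_l^0|}{n}\longrightarrow0 .
$$

*This remains true if the decoder is given all the other blocks when it estimates block $l$.*

Together with Theorem 1, this shows that the PTH is decodable at every rate below capacity, while no positive rate is available to an efficient decoder.

The proof simulates the channel with combs in place of one window. The channel noise leaves enough room to subtract the background in (3) exactly. In the structured ensemble, the simulated output reveals only a short label and a weak signal through $r$. Together these carry $o(n)$ bits about a block of $n$ bits.

The tuning $\eta=1/2$, which makes the output of the PTH exactly unbiased, lies outside (1). For that tuning we add an elementary reduction, valid for every $K$. It is a variant of the usual lifting of noisy parities to Gaussian inputs; see, for example, [19].

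**Proposition 1.** *Consider the PTH with $\eta=1/2$ on a binary symmetric channel. Let $L\ge2$ be a power of two dividing $n$. Consider the problem of finding uniform hidden indices $j_1,\dots,j_K\in\{1,\dots,L\}$ from $M$ samples*

$$
\Big(z,\ \xi\prod_{l}z_{l,j_l}\Big),
$$

*where $z$ is uniform in $\{\pm1\}^{K\times L}$ and $\xi=\pm1$ is the channel noise. A decoder that recovers all blocks up to sign solves this problem with the same success probability. The additional time is $(NM)^{O(1)}$, with an exponent independent of $K$.*

For $L=2$ this problem is learning parity with noise in dimension $K$, which is believed to need superpolynomial time when $K\ge N^\epsilon$. For $L=n$ it is $K$-sparse noisy parity with one relevant variable per block. That problem is conjectured to need time $N^{\Omega(K)}$; see [20] for algorithms.

### 5.2 Lossy compression case

A good encoder must make the hidden units fire at the right positions. The first part of the next theorem says that an efficient encoder cannot change their average activity on either source symbol.

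**Theorem 4.** *Assume LWE and (1), and let $\hat{\boldsymbol s}$ be the output of an efficient encoder.*

*(a) At every rate $R>0$, for $\sigma=\pm1$,*

$$
\mathbb E\,\Big|\sum_{\mu:\,y^\mu=\sigma}\big(T^\mu(\hat{\boldsymbol s})-c\big)\Big|=o(M).
$$

*(b) At every rate $R>0$, we have $\mathbb E\,d(\hat{\boldsymbol s})\ge p(1-c)-o(1)$.*

*(c) Suppose that the network is tuned to $D\in(0,p)$ and that $\mathbb E[T\mid g(T)=-1]\ne c$. There is $\delta_0>0$, depending only on $g,c,p,D$, such that $R\le R(D)+\delta_0$ implies $\mathbb E\,d(\hat{\boldsymbol s})\ge D+\delta_0-o(1)$.*

#### 5.2.1 Parity tree

For the PTH, $\mathbb E[T\mid T\text{ odd}]=c\coth c>c$. Part (c) therefore gives a gap for every biased source and every $D\in(0,p)$. The tuning is

$$
c=\frac12\ln\frac{1-2D}{1-2p}\le\frac{p-D}{1-2p}.
$$

The constant reproduction has distortion $p$, and the optimal encoder at rate $R(D)$ improves on it by $p-D$. By (b), an efficient encoder obtains at most a fraction $p/(1-2p)$ of this improvement, even at a much larger rate.

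For the biased source and rate used in [5], which are $p=0.2$ and $R=0.4$ in our notation, the optimal distortion is about $0.059$. Efficient encoders asymptotically stay above $0.16$.

#### 5.2.2 Committee tree

Part (c) applies to every output threshold, since $\mathbb E[T\mid T\ge T_0]>c$.

For the unbiased source, take $T_0=1$ and $c=\ln2$. Then $b=1/2$, so this one network is tuned to every $D$. By Theorem 2 it follows the whole rate distortion curve. At $R=1$ it stores random labels at one label per weight, with a vanishing fraction of errors. By (b), every efficient algorithm gets at least a fraction

$$
\frac{1-\ln2}{2}-o(1)\approx0.153
$$

of the labels wrong in expectation, however small the constant load $M/N$ is.

## 6. Conclusion and Discussion

In the regime (1), tuned parity and committee trees reach the Shannon bound in both tasks, and under LWE efficient algorithms cannot use them at that bound. No modification of BP can change this conclusion.

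Mirror symmetry is not the cause of hardness in this regime. If the window is centered at a fixed $h_0\ne0$, the proofs of Theorems 3 and 4 go through with $h-h_0$ in place of $h$. What they need is a window much narrower than $1/\sqrt n$, the change of a field caused by flipping one weight. The narrow tuning produces such a window once $K$ is large.

The decoding proof works while $M$ is below $\sqrt n/k^2$, up to a logarithm. An analogous scale appears in the statistical query bound of Diakonikolas et al. for contaminated regression [18], which also uses a periodic hard instance.

Several cases remain open. Our lattice reductions do not cover the small fixed $K$ simulated in [5], where we have only Proposition 1. They also do not cover $\pm1$ inputs, the wide-window tuning, the tree with a non-monotonic output unit, channels with a zero transition probability, or unlimited preprocessing of the codebook. The question of [13] about a single perceptron with constant margin and constant load is not settled here. Finally, we do not know whether the bound in Theorem 4(b) is sharp.

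## Appendix A: Derivations for the error correcting code case

We use Bernstein's inequality in the following form. A sum of independent terms bounded by $B$, with total variance $V$, deviates from its mean by $O(\sqrt{Vt}+Bt)$ except with probability $2e^{-t}$.

### A.1 Proof of Theorem 1

We use threshold decoding over subsets, as in multiple access and support recovery problems [21]. Two preliminary facts are needed.

*Distinct blocks fire almost independently.* Let $\zeta=k\sqrt n$, which tends to zero. If $\boldsymbol s_l'\ne\pm\boldsymbol s_l$, their fields have a correlation $\varrho$ with $1-\varrho^2\ge2/n$. Bounding the bivariate normal density, their firing variables satisfy

$$
\mathbb P(\tau=\tau'=1)\le\frac{(2k)^2}{2\pi\sqrt{1-\varrho^2}}=O(\eta\zeta).
$$

Also $\eta^2=O(\eta\zeta)$. Both marginals are $\mathrm{Ber}(\eta)$, so

$$
\begin{aligned}
d_{\rm TV}\big(\mathrm{Law}(\tau,\tau'),\ \mathrm{Ber}(\eta)^{\otimes2}\big)&=O(\eta\zeta),\\
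d_{\rm TV}\big(\mathrm{Law}(\tau'\mid\tau),\ \mathrm{Ber}(\eta)\big)&=O\big(\zeta(\tau+\eta)\big).
\end{aligned}
\tag{7}
$$

*Information is convex in the number of units.* Let $\tau_1,\dots,\tau_K$ be independent $\mathrm{Ber}(\eta)$ variables, and let $y$ be the output of $W$ on input $g(\sum_l\tau_l)$. For a set $S$ of units, write $P(y\mid\tau_S)$ for the conditional law. It is at least $W_{\min}>0$, the smallest transition probability.

Let $J(j)=I(\tau_1,\dots,\tau_j;y)$, in nats. By independence and exchangeability,

$$
J(j+1)-J(j)=I(\tau_K;\,y,\tau_1,\dots,\tau_j),\qquad j<K,
$$

which is nondecreasing in $j$. Hence

$$
J(j)\le\frac jK\,J(K),\qquad\text{and also}\qquad J(K)\to I\ln2 .
\tag{8}
$$

Now fix $R'$ with $R<R'<I$, and define

$$
\ell_S^\mu(\boldsymbol s)=\ln\frac{P\big(y^\mu\mid\tau^\mu(\boldsymbol s)\big)}{P\big(y^\mu\mid\tau_{S^c}^\mu(\boldsymbol s)\big)} .
$$

Call $\boldsymbol s$ *admissible* if

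$$
\sum_\mu\ell_S^\mu(\boldsymbol s)\ge\frac{|S|}{K}\,MR'\ln2\qquad\text{for every nonempty }S.
$$

This property does not depend on the signs of the blocks. The decoder returns any admissible vector.

Consider the true message and a set $S$ of size $j$. The terms $\ell_S^\mu(\boldsymbol s^0)$ are independent and bounded. By (8), their mean is $J(K)-J(K-j)\ge jJ(K)/K$. A term is $O(j\eta)$ unless a unit in $S$ fires, which has probability at most $j\eta$. Its second moment is therefore $O(j/K)$.

By Bernstein's inequality, the test for $S$ fails with probability $e^{-\Omega(Mj/K)}=e^{-\Omega(jn)}$. There are at most $K^j$ such sets, and $\ln K=o(n)$. Thus $\boldsymbol s^0$ is admissible with probability tending to one.

Next consider $\boldsymbol s$ for which $S=\{l:\boldsymbol s_l\ne\pm\boldsymbol s_l^0\}$ has size $j\ge1$. If $\tau_S^\mu(\boldsymbol s)$ were independent of $(\tau^\mu(\boldsymbol s^0),y^\mu)$, then $\exp\ell_S^\mu(\boldsymbol s)$ would have mean exactly one. This variable is bounded, so by (7) its actual mean is $1+O(j\eta\zeta)$. Markov's inequality gives

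$$
\mathbb P(\boldsymbol s\text{ is admissible})\le\exp\Big(-\frac jKMR'\ln2+O(Mj\eta\zeta)\Big)=2^{-jn(R'/R-o(1))}.
$$

Up to signs, there are at most $K^j2^{jn}$ such vectors. The sum of these bounds over $j\ge1$ tends to zero. ∎

### A.2 Proof of Theorem 3

Suppose that the theorem fails. Then there are $\delta>0$ and a block $l=l(N)$ such that the event

$$
\mathcal E=\{|\hat{\boldsymbol s}_l\cdot\boldsymbol s_l^0|\ge\delta n\}
$$

has probability at least $\delta$ for infinitely many $N$. We build a test that contradicts Lemma 2(a).

*The test.* Given $(\boldsymbol\omega,X)$, use $X$ as the inputs of unit $l$. Draw $\boldsymbol s^0$ uniformly and draw Gaussian inputs for the other units. Write $h^\mu=h_l^\mu(\boldsymbol s^0)$, and let $T_*^\mu$ count the other units that fire. Put

$$
\alpha_\mu=W\big(+1\mid g(T_*^\mu)\big),\qquad
\Delta_\mu=W\big(+1\mid g(T_*^\mu+1)\big)-\alpha_\mu .
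$$

The true channel gives $y^\mu=+1$ with probability $\alpha_\mu+\Delta_\mu w(h^\mu)$. The test instead sets $y^\mu=+1$, independently over $\mu$, with probability

$$
P_\mu=\alpha_\mu+\Delta_\mu\big[\chi_{\omega_\mu}(h^\mu)-3k\gamma-r(h^\mu)\big].
\tag{9}
$$

By (4), $P_\mu$ is within $O(k\gamma)$ of a transition probability of $W$. For large $N$ it lies in $[W_{\min}/2,\,1-W_{\min}/2]$.

The test runs the decoder on the codebook, $\boldsymbol y$ and the other blocks, withholding $\boldsymbol\omega$. It accepts if $\mathcal E$ holds and, in addition,

$$
\sum_\mu r(h^\mu)^2\le n\sqrt{k\gamma},\qquad
\Big|\,\|\omega_\mu h^\mu\|-k\omega_\mu\Big|>2n\beta\ \text{ for all }\mu.
\tag{10}
$$

*Gaussian ensemble.* The $\omega_\mu$ are independent of each other, of the codebook and of the message. By (3), the average of (9) over $\omega_\mu$ is $\alpha_\mu+\Delta_\mu w(h^\mu)$. The codebook, the message and $\boldsymbol y$ therefore have exactly their true joint law, and $\mathbb P(\mathcal E)\ge\delta$.

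By (2) and (4), the sum in (10) has mean $O(Mk^2\gamma)=O(nk\gamma)$. The first condition thus fails with probability $O(\sqrt{k\gamma})$. By (5), the second fails with probability $O(Mn\beta)$. The test accepts with probability at least $\delta-o(1)$.

*Structured ensemble.* Condition on all the variables in Lemma 2, assuming (6), and on the inputs and weights of the other units. The block $\boldsymbol s_l^0$ is still uniform. Let $\mathbb Q$ be the joint law of $(\boldsymbol s_l^0,\boldsymbol y)$ obtained by replacing (9) with

$$
Q_\mu=\alpha_\mu+\Delta_\mu\Big[\mathbf 1\big\{\|\phi_\mu(u(\boldsymbol s_l^0))\|\le k\omega_\mu\big\}-3k\gamma\Big].
$$

Under $\mathbb Q$, the word $\boldsymbol y$ depends on $\boldsymbol s_l^0$ only through its label. We can draw one word for each label and run the decoder on each. This produces $2q^\lambda$ estimates that are independent of $\boldsymbol s_l^0$, and one of them serves as the actual estimate. Hoeffding's inequality gives

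$$
\mathbb Q(\mathcal E)\le4q^\lambda e^{-\delta^2n/2}=e^{-\Omega(n)}.
$$

Let $\mathbb P'$ be the joint law that uses $P_\mu$ when $\boldsymbol s_l^0$ satisfies (10) and uses $Q_\mu$ otherwise. The conditional acceptance probability is at most $\mathbb P'(\mathcal E)$.

When (10) holds, (6) shows that the indicator in $Q_\mu$ equals $\chi_{\omega_\mu}(h^\mu)$. Hence $|P_\mu-Q_\mu|\le|r(h^\mu)|$. The relative entropy between the two Bernoulli laws is at most $(P_\mu-Q_\mu)^2/(Q_\mu(1-Q_\mu))$, and $Q_\mu$ is bounded away from $0$ and $1$. Therefore

$$
\mathrm{KL}(\mathbb P'\,\|\,\mathbb Q)=O\big(n\sqrt{k\gamma}\big)=o(n).
$$

By the data processing inequality,

$$
\mathbb P'(\mathcal E)\le\frac{\mathrm{KL}(\mathbb P'\,\|\,\mathbb Q)+\ln2}{\ln(1/\mathbb Q(\mathcal E))}=o(1).
$$

The test accepts with probability $o(1)$, which contradicts Lemma 2(a). ∎

### A.3 Proof of Proposition 1

Repeat each row of an $L\times L$ Hadamard matrix $n/L$ times. For each $l$, multiply these $L$ vectors coordinatewise by one fresh uniform sign vector. This gives orthogonal vectors $\boldsymbol s_{l,1},\dots,\boldsymbol s_{l,L}$, each uniform in $\{\pm1\}^n$.

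For a standard Gaussian $\boldsymbol x$, the fields $\boldsymbol s_{l,j}\cdot\boldsymbol x/\sqrt n$, $j\le L$, are independent. Since $\eta=1/2$, the signs $1-2w(\boldsymbol s_{l,j}\cdot\boldsymbol x/\sqrt n)$ are independent and uniform.

Given the $\mu$th sample, draw $\boldsymbol x_l^\mu$ conditioned on these signs being $z_{l,1},\dots,z_{l,L}$. This requires $L$ truncated scalar Gaussians and a Gaussian vector in the orthogonal complement. Because $z$ is uniform, the resulting codebook is standard Gaussian and independent of the vectors $\boldsymbol s_{l,j}$ and of the hidden indices.

The labels are exactly the channel outputs for the uniform message $\boldsymbol s_l^0=\boldsymbol s_{l,j_l}$. Recovering this block up to sign identifies $j_l$. ∎

## Appendix B: Derivations for the lossy compression case

### B.1 Proof of Theorem 2

We compare with a planted model and then use concentration, as in [22]. Use the notation of Appendix A.1, with $W$ the binary symmetric channel of flip probability $D$. Let $P_K$ be the marginal law of $y$. The tuning gives $P_K(-1)\to p$ and $I=R(D)\le R$.

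In the *planted* law, $\boldsymbol y$ is the channel output for a uniform $\boldsymbol s^0$. In the *null* law, $\boldsymbol y\sim P_K^{\otimes M}$ is independent of the codebook. The likelihood ratio of the codebook and $\boldsymbol y$ is

$$
\mathcal Z=2^{-N}\sum_{\boldsymbol s}\prod_\mu\frac{P\big(y^\mu\mid\tau^\mu(\boldsymbol s)\big)}{P_K(y^\mu)} .
$$

In the planted law, condition on $\mathcal F=(\boldsymbol s^0,\tau(\boldsymbol s^0),\boldsymbol y)$. Fix $\boldsymbol s$ and let $S=\{l:\boldsymbol s_l=\pm\boldsymbol s_l^0\}$. The variables $\tau_l^\mu(\boldsymbol s)$ with $l\notin S$ are conditionally independent. By the second estimate in (7), the conditional mean of the product in $\mathcal Z$ is at most

$$
\exp\Big(\sum_\mu\ln\frac{P\big(y^\mu\mid\tau_S^\mu(\boldsymbol s^0)\big)}{P_K(y^\mu)}+O(\zeta)\sum_\mu\big(T^\mu(\boldsymbol s^0)+1\big)\Big).
$$

The second term is $o(M)$ with high probability. The first is a sum of bounded independent terms of mean $J(|S|)$. Apply Hoeffding's inequality and a union bound over the $2^K=e^{o(M)}$ sets. By (8), with high probability the first term is at most

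$$
MJ(|S|)+o(M)\le|S|\,n\ln2+o(M)
$$

for all $S$ simultaneously.

The fraction of vectors $\boldsymbol s$ with a given $S$ is at most $2^{-(n-1)|S|}$. Hence $\mathbb E[\mathcal Z\mid\mathcal F]\le4^Ke^{o(M)}=e^{o(M)}$ with high probability. By Markov's inequality, for every fixed $\delta>0$, the planted probability of $\mathcal Z>e^{\delta^2M}$ tends to zero.

Let $d_*=\min_{\boldsymbol s}d(\boldsymbol s)$. Let $\mathcal B$ be the set of codebooks for which the null mean of $d_*$ exceeds $D+2\delta$. Changing one source symbol changes $d_*$ by at most $1/M$. For a codebook in $\mathcal B$, the bounded differences inequality bounds the null probability of $d_*\le D+\delta$ by $e^{-2\delta^2M}$.

In the planted law, $d_*\le d(\boldsymbol s^0)\le D+\delta$ with high probability. The codebook has the same marginal under both laws. Changing measure therefore gives

$$
\mathbb P(\mathcal B)\le o(1)+e^{\delta^2M}e^{-2\delta^2M}=o(1).
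$$

Since $\delta$ is arbitrary, the null mean of $d_*$ is at most $D+o(1)$. By coupling the symbols, replacing $P_K$ with the source law changes this mean by at most $|P_K(-1)-p|=o(1)$. ∎

### B.2 Proof of Theorem 4(a)

Let $\mathcal V=\{\mu:y^\mu=\sigma\}$. Since $K\eta\to c$ and $Kn=O(M)$, it is enough to show that, for every choice $l=l(N)$,

$$
\mathbb E\,\Big|\sum_{\mu\in\mathcal V}\big(w(h_l^\mu(\hat{\boldsymbol s}))-\eta\big)\Big|=o(n).
\tag{11}
$$

By Bernstein's inequality and a union bound over the $2^n$ values of the block, the sum in (11) is $O(n)$ except with probability $e^{-n}$. It is always at most $M\le n^{O(1)}$ in absolute value. It therefore suffices to prove that the sum is $o(n)$ in probability.

Given $(\boldsymbol\omega,X)$, use $X$ as the inputs of unit $l$. Draw the source and the other inputs, and run the encoder without showing it $\boldsymbol\omega$. Write $h^\mu=h_l^\mu(\hat{\boldsymbol s})$ and compute

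$$
\Phi=\sum_{\mu\in\mathcal V}\big(\chi_{\omega_\mu}(h^\mu)-2k\omega_\mu\big).
$$

*Structured ensemble.* By (6), whatever the encoder returns, $\chi_{\omega_\mu}(h^\mu)$ lies between the two indicators

$$
\mathbf 1\big\{\|\phi_\mu(u)\|\le k\omega_\mu\mp2n\beta\big\},\qquad u=u(\hat{\boldsymbol s}_l).
$$

Condition on $\boldsymbol\omega$ and $\boldsymbol y$. For each fixed label $u$ and each choice of sign, these indicators are independent over $\mu$. Their means are $2k\omega_\mu\mp4n\beta$, and their total variance is $O(Mk\gamma)=O(n\gamma)$. Bernstein's inequality and a union bound over the $2q^\lambda$ labels give, with high probability,

$$
|\Phi|=O\Big(\sqrt{n\gamma\lambda\ln q}+\lambda\ln q+Mn\beta\Big)=O\big(n^{7/8}\ln n\big).
$$

The statistic $\Phi$ is efficiently computable from $(\boldsymbol\omega,X)$. By Lemma 2(a), $\Phi/n\to0$ in probability in the Gaussian ensemble as well.

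*Gaussian ensemble.* Here $\boldsymbol\omega$ is independent of the codebook, of $\boldsymbol y$ and of $\hat{\boldsymbol s}$. Condition on these three. The terms of $\Phi$ are then independent, and by (3) their means are $w(h^\mu)+r(h^\mu)$.

The difference $\chi_\omega(h)-w(h)$ takes values in $\{0,1\}$ and has mean $O(k\gamma)$, uniformly in $h$. Each term of $\Phi$ thus has variance $O(k\gamma)$. The total variance is $O(n\gamma)=o(n^2)$, so

$$
\sum_{\mu\in\mathcal V}\big(w(h^\mu)+r(h^\mu)\big)=o(n)\quad\text{in probability}.
\tag{12}
$$

It remains to control $r$, which we can do for all weights at once. For a fixed block, the fields are independent standard normals, independent of $\mathcal V$. By (4), Bernstein's inequality and a union bound over $2^n$ blocks, with high probability

$$
\max_{\boldsymbol s_l}\Big|\sum_{\mu\in\mathcal V}\big(r(h_l^\mu(\boldsymbol s))-\mathbb E\,r(Z)\big)\Big|
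=O\Big(\sqrt{Mk^2\gamma\,n}+k\gamma n\Big)=O\big(n\sqrt{k\gamma}\big)=o(n).
$$

Since $\mathbb E\,r(Z)=-\eta+o(k)$ and $Mk=O(n)$, it follows that

$$
\sum_{\mu\in\mathcal V}r(h^\mu)=-|\mathcal V|\,\eta+o(n)
$$

with high probability. Substituting this into (12) proves (11). ∎

### B.3 Proof of Theorem 4(b) and (c)

Since $g(0)=1$, a symbol $y^\mu=-1$ is reproduced correctly only if $T^\mu\ge1$. Hence

$$
M\,d(\hat{\boldsymbol s})\ge\sum_{\mu:\,y^\mu=-1}\big(1-T^\mu(\hat{\boldsymbol s})\big).
$$

Taking expectations and using (a) proves (b).

For (c), let $W$ be the binary symmetric channel of flip probability $D$, and let $P$ be the source law. Define

$$
F_\theta(y,T)=\ln\frac{W(y\mid g(T))}{P(y)}-\theta\,\mathbf 1\{y=-1\}(T-c),\qquad
\Psi(\theta)=\ln\mathbb E\,e^{F_\theta(y,T)},
$$

where $y\sim P$ and $T\sim\mathrm{Poisson}(c)$ are independent. Then $\Psi(0)=0$ and

$$
\Psi'(0)=-(1-2D)\,b\,\big(\mathbb E[T\mid g(T)=-1]-c\big)\ne0 .
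$$

Fix $\theta$ with $\Psi(\theta)<0$.

For fixed $\boldsymbol s$, the counts $T^\mu(\boldsymbol s)$ are independent binomials, independent of $\boldsymbol y$. Each of their exponential moments is bounded uniformly in $N$, so $\ln\mathbb E\,e^{F_\theta(y^\mu,T^\mu(\boldsymbol s))}\to\Psi(\theta)$. Markov's inequality and a union bound over the $2^N$ vectors give, with high probability,

$$
\max_{\boldsymbol s}\frac1M\sum_\mu F_\theta\big(y^\mu,T^\mu(\boldsymbol s)\big)\le R\ln2+\Psi(\theta)+o(1).
\tag{13}
$$

At $\hat{\boldsymbol s}$, the term proportional to $\theta$ vanishes in probability by (a). By the law of large numbers for $\boldsymbol y$, the remaining term equals

$$
R(D)\ln2-\big(d(\hat{\boldsymbol s})-D\big)\ln\frac{1-D}{D}+o(1)
$$

in probability. Comparing with (13), with high probability

$$
\big(d(\hat{\boldsymbol s})-D\big)\ln\frac{1-D}{D}\ \ge\ -\Psi(\theta)-\big(R-R(D)\big)\ln2-o(1).
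$$

This proves (c) with

$$
\delta_0=\frac{-\Psi(\theta)}{\ln\big(2(1-D)/D\big)}>0 .\qquad∎
$$
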